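# Adapting to an Unknown Mixing Rate Requires the Time Order of the Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regularized boosting, like most learning methods, is unaffected when its training sample is shuffled. For β-mixing samples, its regularization is calibrated from the mixing rate. This paper shows that no rule that ignores the time order can dispense with this knowledge, and determines the resulting loss up to universal constants. For model selection among nested VC classes, every such rule is matched by penalized empirical risk minimization with a deterministic penalty, simultaneously for all the classes and for a family of mixing rates that includes the algebraic and geometric ones. For boosting with decision stumps, every such rule has worst-case regret bounded away from zero against the best regularization parameter in a grid. Both obstructions disappear if the learner is told which observations belong to the first half of the sample.**

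***Index Terms*— Adaptivity, beta-mixing, boosting, classification, cross-validation, lower bounds, penalized model selection, permutation invariance.**

## I. Introduction

Boosting builds an accurate classifier from a weighted vote of simple ones. To prevent overfitting, one may restrict the 1-norm of the weights to a value $\lambda$. Lugosi & Vayatis [17] proved that this is consistent for i.i.d. samples. Lozano, Kulkarni & Schapire [16] extended the result to algebraically β-mixing samples. They select $\lambda$ by means of a deterministic penalty that depends on the mixing exponent. They regard knowledge of this exponent as necessary, without proving it, and propose adaptivity as a problem for future work.

Consistency alone does not require this knowledge, since a sufficiently slow schedule $\lambda_n$ meets the conditions of [16] for every exponent. The difficulty is to regularize lightly when the observations are independent and heavily when they are not.

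A remark in [16] suggests where to look. It points out that treating dependent observations as independent discards the information in their time order. Yet the procedures analyzed there discard this information too: their output is a function of the unordered sample. We call such rules *order-blind*, and we ask how well an order-blind rule can adapt to an unknown mixing rate. One might hope that it can do so fully, because dependence leaves traces in the unordered sample, such as clumps of similar points.

Earlier work concerns particular procedures. Penalties that depend on the mixing rate are used by Modha & Masry [19] and Meir [18]. Ordinary cross-validation can fail when errors are correlated (see [11], [20]), although order-blind methods succeed under additional conditions on the joint laws (see [1], [12]). Remedies that use the time order include block cross-validation [6], the block-resampling penalties of Lerasle [15], and hold-out for Markov chains [9]. To our knowledge, no lower bound on adaptation has been given for all order-blind rules, and the best such rules have not been identified.

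Our principal finding is a formula for the trade-off. Suppose that an order-blind rule has worst-case excess risk $\rho_k$ on i.i.d. data with respect to the $k$th of a sequence of nested classes, of VC dimension $d_k$. Then, under a mixing rate $B$, its worst-case excess risk with respect to the $j$th class is at least half of
$$\rho_j+\max_k\{c_0\,\psi_B(d_k/n)-\rho_k\},$$
where $\psi_B$ is an explicit rate function. A deterministic penalty attains this expression within a universal factor, for all $j$ and $B$ at once. Thus the design chosen in [16], a penalty fixed in advance, is essentially the best that an order-blind rule can have. We also prove an impossibility result for the choice of $\lambda$ in regularized boosting itself.

The lower bounds rest on an exact identity: a stationary process observed at Poisson times becomes, after shuffling, a mixture of i.i.d. samples. This is a version of the classical ambiguity between clustering and heterogeneity in point processes (see Bartlett [2]). We construct such processes with a prescribed mixing rate, so that the two readings of the same data call for different classifiers.

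Section II gives the setup, and Section III states and discusses the results. All proofs are in the appendix.

## II. Background and Setup

### A. Mixing Sequences

For random elements $U$ and $V$, let $\beta(U,V)$ be the total variation distance between their joint law and the product of their laws. For a strictly stationary sequence $\underline W=(W_i)_{i\ge1}$, put
$$\beta_W(k)=\sup_l\beta\big((W_1,\dots,W_l),(W_{l+k},W_{l+k+1},\dots)\big).$$

*Definition 1:* An *envelope* is a nonincreasing sequence $B$ with $B(0)=1$ and $B(k)\to0$. We write $\mathcal M(B)$ for the set of stationary sequences with $\beta_W(k)\le B(k)$ for all $k\ge1$. The envelope is *regular* if some random variable $\xi\in[0,1)$ satisfies
$$\mathbb E\xi^k\le B(k)\le2\,\mathbb E\xi^k\qquad\text{for all }k\ge1.$$

Taking $\xi=0$ gives the envelope $B_{\rm iid}$ of the i.i.d. sequences, which belong to every $\mathcal M(B)$. A constant $\xi$ gives $e^{-k/\kappa}$, and a gamma-distributed $\log(1/\xi)$ gives $(1+k/\kappa)^{-r}$. The factor 2 ensures that every sequence with $\beta_W(k)=O(k^{-r})$ has a regular envelope of that order. We write $B_r(k)=(1+k)^{-r}$.

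*Definition 2:* The *rate function* of $B$ is
$$\psi_B(u)=\min_{m\ge1}\{um+\bar B(m)\},\qquad \bar B(m)=\frac1m\sum_{k=0}^{m-1}B(k).$$

The function $\bar B$ is nonincreasing, $\psi_B$ is nondecreasing, and $\psi_B(au)\le a\psi_B(u)$ for $a\ge1$. For $u\le1/2$ we have $\psi_{B_{\rm iid}}(u)\asymp\sqrt u$ and, with constants depending on $r$,
$$\psi_{B_r}(u)\asymp\begin{cases}u^{r/(1+r)},&r<1,\\ \sqrt{u\log(1/u)},&r=1,\\ \sqrt u,&r>1.\end{cases}$$
For $B(k)=e^{-k/\kappa}$ with $1\le\kappa\le1/u$, the rate is of order $\sqrt{\kappa u}$.

### B. Classification With and Without the Time Order

Let $W_i=(X_i,Y_i)$ have law $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a standard Borel space. The sample is $S_n=(W_1,\dots,W_n)$, with empirical measure $P_n$. As in [16], a classifier $h$ is evaluated on an independent test point, so its error is $L_P(h)=P\{h(X)\ne Y\}$. The Bayes error is $L_P^*$, and the training error is $L_n(h)$. We omit the subscript $P$ when it is clear.

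A *rule* $A$ is a measurable, possibly randomized, map from samples of size $n$ to classifiers. We write $L(A)$ for the error of its output, which need not belong to any prescribed class.

*Definition 3:* A rule is *order-blind* if the law of its output is unchanged by every permutation of the sample.

Examples include the procedures of [16], Rademacher and bootstrap penalization, leave-one-out, and cross-validation with random folds. Any algorithm that begins by shuffling its data is also order-blind.

For a class $\mathcal H$ of classifiers, the worst-case excess risk of $A$ is
$$R_A(\mathcal H,B)=\sup_{\underline W\in\mathcal M(B)}\Big\{\mathbb EL(A)-\inf_{h\in\mathcal H}L(h)\Big\}.$$
VC classes are taken to be countable, to avoid measurability questions. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout, $n\ge2$ and $N=\lfloor n/2\rfloor$.

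## III. Statistical Convergence and Adaptivity Results

### A. Regularized Boosting

We use the framework of [16] and [17]. The cost $\phi$ is positive, differentiable, strictly increasing and strictly convex, with $\phi(0)=1$ and $\phi(-\infty)=0$. Let $\mathcal F$ be the convex hull of the base class. Trained on $N$ observations, regularized boosting outputs the sign of
$$\hat f_N^\lambda\in\arg\min_{f\in\mathcal F}\frac1N\sum_{i=1}^N\phi(-\lambda Y_if(X_i)).$$
Any measurable choice of minimizer is allowed. Our base class will be the decision stumps on $\mathbb R$, of both orientations and with rational thresholds, together with the constants $\pm1$.

### B. Shuffling and Statistical Convergence

The first lemma drives the lower bounds.

*Lemma 1: Let $(Z_t)_{t\in\mathbb R}$ be a jointly measurable stationary process whose values are probability measures on $\mathcal X\times\{-1,1\}$. Let $\tau_1<\tau_2<\cdots$ be an independent unit-rate Poisson process on $(0,\infty)$. Given both, draw the $W_i$ independently with laws $Z_{\tau_i}$. Put*
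$$T=\tau_{n+1},\qquad Q=\frac1T\int_0^TZ_t\,dt .$$
*Then $\underline W$ is stationary, with marginal $P=\mathbb EZ_0=\mathbb EQ$. Conditionally on $Q$, the output of any order-blind rule on $S_n$ has the same law as its output on $n$ i.i.d. observations from $Q$.*

The second lemma drives the upper bounds.

*Lemma 2: There is a universal constant $C_0$ with the following property. Let $\mathcal G_1\subset\dots\subset\mathcal G_J$ be classes of $\{0,1\}$-valued functions, with VC dimensions at most $d_1\le\dots\le d_J$, where $d_1\ge1$. For every envelope $B$ and every $\underline W\in\mathcal M(B)$,*
$$\mathbb E\max_{j\le J}\Big\{\sup_{g\in\mathcal G_j}|P_ng-Pg|-C_0\psi_B(d_j/n)\Big\}\le0 .$$

Lemma 2 is a tool of a familiar kind. Related bounds are due to Yu [25], to Rio [21] for summable coefficients, and to Deb & Mukherjee [7] under bracketing conditions. We prove it because we need universal constants and no logarithmic loss.

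### C. Main Results

*Theorem 1 (Order-blind rules cannot adapt): There is a universal constant $c_0>0$ with the following property. Suppose that $\mathcal H$ shatters $d$ points, where $1\le d\le n$. Let $h_0$ be any classifier and $B$ any regular envelope. Then there is a sequence $\underline W\in\mathcal M(B)$, having $h_0$ as a Bayes classifier, on which every order-blind rule $A$ satisfies*
$$\mathbb EL(A)-L^*\ \ge\ c_0\psi_B(d/n)-R_A(\mathcal H,B_{\rm iid}).$$

So a rule that learns a large class well from independent data pays for the size of that class on dependent data, even when the Bayes classifier is constant.

This is the only obstruction. Let $\mathcal H_1\subset\dots\subset\mathcal H_J$ have VC dimensions $1\le d_1\le\dots\le d_J\le n$. For a deterministic vector $p=(p_1,\dots,p_J)$, let $A_p$ be an order-blind rule that minimizes $L_n(h)+p_k$ over $k\le J$ and $h\in\mathcal H_k$.

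*Theorem 2 (Deterministic penalties are optimal among order-blind rules): Let $A$ be order-blind, and put $\rho_k=R_A(\mathcal H_k,B_{\rm iid})$. For every $j$ and every regular envelope $B$,*
$$R_A(\mathcal H_j,B)\ \ge\ \tfrac12\Big[\rho_j+\max_k\{c_0\psi_B(d_k/n)-\rho_k\}\Big].\tag{1}$$
*For every $p$, every $j$ and every envelope $B$,*
$$R_{A_p}(\mathcal H_j,B)\ \le\ p_j+\max_k\{C_0\psi_B(d_k/n)-p_k\}.\tag{2}$$
*Consequently, the single penalty $p_k=(C_0/c_0)\rho_k$ satisfies*
$$R_{A_p}(\mathcal H_j,B)\le\frac{2C_0}{c_0}\,R_A(\mathcal H_j,B)$$
*for all $j$ and all regular $B$ simultaneously.*

If $B$ is known, taking $p_k=C_0\psi_B(d_k/n)$ in (2) gives excess risk at most $C_0\psi_B(d_j/n)$ for every $j$. The time order can replace this knowledge. Given rules $A_1,\dots,A_J$ for samples of size $N$, the *chronological hold-out rule* trains them on $W_1,\dots,W_N$ and keeps the classifier with the fewest errors on $W_{N+1},\dots,W_{2N}$. This procedure is standard (see, e.g., [9]), and we record its guarantee for comparison.

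*Theorem 3 (The time order suffices): For every envelope $B$ and every $\underline W\in\mathcal M(B)$, the chronological hold-out rule $A$ satisfies*
$$\mathbb EL(A)\le\min_j\mathbb EL(A_j)+C\psi_B\big(\log(2J)/n\big).$$
*If $A_j$ minimizes the training error over $\mathcal H_j$, then for all $j$ and $B$,*
$$R_A(\mathcal H_j,B)\le C\psi_B\big((d_j+\log J)/n\big).$$

Keeping only the largest class in each dyadic range of dimensions reduces $\log J$ to $O(\log\log n)$.

### D. Data-Dependent Regularization of Boosting

Consider boosting with stumps. Fix $\lambda_0>0$ with $\phi'(\lambda_0)\le2\phi'(-\lambda_0)$. Appendix G shows that there is a number $\bar\lambda_N$, depending only on $N$ and $\phi$, beyond which $\hat f_N^\lambda$ has the sign of the majority label at every sample point with a strict majority.

For each $n$, let $\Lambda_n$ be a finite grid of positive numbers that contains a value at most $\lambda_0$ and a value at least $\bar\lambda_N$. Define the regret
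$$\operatorname{Reg}_n(A,\underline W)=\mathbb EL(A)-\min_{\lambda\in\Lambda_n}\mathbb EL(\hat f_N^\lambda).$$
The rule $A$ uses all $n$ observations, whereas the benchmark uses only the first $N$. By Theorem 3, chronological hold-out has regret at most $C\psi_B(\log(2|\Lambda_n|)/n)$ on $\mathcal M(B)$, for every $B$.

*Theorem 4 (No order-blind tuning of boosting): Let $r>0$.*

*(a) There is $c_r>0$ such that, for all large $n$ and every order-blind rule $A$,*
$$\sup_{\underline W\in\mathcal M(B_r)}\operatorname{Reg}_n(A,\underline W)\ge c_r .$$

*(b) Let $\epsilon_n\to0$. There is a single sequence $\underline W\in\mathcal M(B_r)$, with Bayes classifier identically $+1$, such that for infinitely many $n$ every order-blind rule $A$ satisfies*
$$\operatorname{Reg}_n(A,\underline W)+\sup_{\underline W'\ \text{i.i.d.}}\operatorname{Reg}_n(A,\underline W')\ge\epsilon_n .$$

### E. Discussion

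For an example, take $r=1/3$ and two classes with $d_1=1$ and $d_2=\lfloor\sqrt n\rfloor$. Compare two situations: i.i.d. data with $\mathcal H_2$ as the benchmark, and data in $\mathcal M(B_r)$ with $\mathcal H_1$ as the benchmark. Chronological hold-out has excess risk $O(n^{-1/4})$ in both. So does an order-blind rule that is told the envelope. By Theorem 1, any single order-blind rule has worst-case excess risk at least $cn^{-1/8}$ in one of them. Shuffling therefore squares the required sample size.

More classes make the loss larger. Suppose that $d_j=j$ for $j\le n$, and that an order-blind rule has the usual i.i.d. guarantee $\rho_j\le K\sqrt{j/n}$. Let $r<1$, and take $k$ in (1) to be a small fixed fraction of $n$. It follows that $R_A(\mathcal H_1,B_r)$ is bounded away from zero as $n\to\infty$.

Theorem 4 holds however large $r$ is. In fact, the mixing coefficients in its proof eventually decay faster than any geometric sequence. To illustrate part (b), take a grid of polynomial size and choose $\lambda$ by hold-out with a *random* split. This rule is order-blind, and its i.i.d. regret is $O(\sqrt{\log n/n})$. Its excess risk can therefore decay arbitrarily slowly on a fixed, rapidly mixing sequence, although boosting with any fixed $\lambda\le\lambda_0$ converges at a polynomial rate on that sequence.

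The results have some limits. The lower bounds in Theorems 1 and 2 assume a regular envelope, which excludes the envelopes of finite-range dependence other than $B_{\rm iid}$. Theorem 2 compares worst-case risks, so data-dependent penalties may still help on favorable distributions. Finally, $A_p$ minimizes the training error, and we make no claim about its computational cost.

## IV. Conclusion

Adaptive model selection from mixing observations needs either the mixing rate or some information about the time order. One bit per observation, indicating its half of the sample, is enough up to an additive $\log\log n$ in the dimension. A rule that has neither is subject to the trade-off (1), which a deterministic penalty attains. It would be interesting to find the corresponding trade-off under low-noise conditions.

## Appendix

### A. Preparation for the Proofs

**Standard tools.** We use the following published results.

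*(F1) Maximal coupling* ([3], [10]; see [22, Ch. 5]). Let $U$ and $V=(V_1,\dots,V_a)$ take values in standard Borel spaces. From $U$, $V$ and an independent uniform variable, one can construct $V^*$, distributed as $V$ and independent of $U$, with the following property. The last index $\zeta$ at which $V$ and $V^*$ differ (zero if there is none) satisfies $\mathbb P(\zeta\ge k)=\beta(U,(V_k,\dots,V_a))$ for $1\le k\le a$.

*(F2) Covering* [13]. Let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, where $d\ge1$. For a measure $\Gamma$ of finite mass $M$ and $0<\epsilon\le1$, the class contains an $\epsilon M$-net in $L_1(\Gamma)$ of size at most $(2/\epsilon)^{Cd}$.

*(F3) Symmetrization and Dudley's bound* [5]. The expected supremum of absolute values of centered sums of independent terms is at most twice that of the corresponding Rademacher sums. For a set of coefficient vectors that contains $0$ and has Euclidean radius $\rho$, the latter is at most $C\int_0^\rho\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number.

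*(F4) Bernstein's and Bousquet's inequalities* [5]. Consider sums $\sum_b f(U_b)$ indexed by $f$, where the $U_b$ are i.i.d. Suppose that the terms are centered and bounded in absolute value by $a$, and that each sum has variance at most $\sigma^2$. Let $Z$ be the supremum of the absolute values of the sums. If there are $K$ sums, then $\mathbb EZ\le C(\sigma\sqrt{\log 2K}+a\log 2K)$. For any countable family and $t\ge0$,
$$\mathbb P\big(Z>2\mathbb EZ+\sigma\sqrt{2t}+\tfrac43at\big)\le e^{-t}.$$

*(F5) Mecke's formula* [14]. For a Poisson process $\Pi$ with σ-finite intensity $\mu$ and any measurable $F\ge0$,
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb EF(z,\Pi)\,\mu(dz).$$

**Conflict between two laws.** For a discrete law $Q$, put $\Delta_Q(x)=Q(x,1)-Q(x,-1)$. Then $L_Q(h)-L_Q^*$ is the sum of $|\Delta_Q(x)|$ over the points with $h(x)\Delta_Q(x)<0$. If $\Delta_P(x)>0>\Delta_Q(x)$, every classifier errs at $x$ for one of the two laws. Hence, for every $h$,
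$$[L_P(h)-L_P^*]+[L_Q(h)-L_Q^*]\ \ge\ \gamma(P,Q):=\sum_x\big(\min\{\Delta_P(x),-\Delta_Q(x)\}\big)_+ .\tag{3}$$

**Burst processes.** We apply Lemma 1 to a one-dimensional version of Matheron's dead leaves model (see [4]). Let $\nu$ be a measure on $(0,\infty)$ with $\int\ell\,\nu(d\ell)<\infty$. The *bursts* are the intervals $[s,s+\ell)$, where the pairs $(s,\ell)$ form a Poisson process of intensity $ds\,\nu(d\ell)$. They carry i.i.d. marks, which are probability measures.

Let $Z_t$ be the mark of the most recently started burst that covers $t$. If there is none, let $Z_t$ be a fixed *background* law. The number of bursts covering a given time is Poisson with mean $\int\ell\,\nu(d\ell)$. We claim that the sequence $\underline W$ of Lemma 1 satisfies
$$\beta_W(k)\le2\,\mathbb E\int(\ell-\tau_k)_+\,\nu(d\ell).\tag{4}$$

*Proof:* Fix $l$ and condition on all the sampling times. Let $\Pi_0$ be the set of bursts that cover both $\tau_l$ and $\tau_{l+k}$. The past $(W_i)_{i\le l}$ uses only bursts that start by time $\tau_l$. The future $(W_i)_{i\ge l+k}$ uses only $\Pi_0$ and bursts that start after $\tau_l$. Rebuild the future with an independent copy of $\Pi_0$. The new future has the same conditional law as the old one and is conditionally independent of the past.

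By stationarity of $Z$, the conditional law of the past depends only on the spacings up to $\tau_l$, and that of the future only on the spacings after $\tau_{l+k}$. These spacings are independent, so the new future is also unconditionally independent of the past. The two futures agree unless $\Pi_0$ or its copy is nonempty. Each of these sets has expected size $\mathbb E\int(\ell-\tau_k)_+\,\nu(d\ell)$. ∎

### B. Proof of Lemma 1

Given the sampling times, the law of any finite stretch of $\underline W$ depends only on the spacings within that stretch. The spacings are i.i.d., so $\underline W$ is stationary. Since $Z$ is stationary and independent of the sampling times, $P=\mathbb EZ_0=\mathbb EQ$.

Given $Z$ and $T$, the times $\tau_1,\dots,\tau_n$ are the order statistics of $n$ independent uniform variables on $[0,T]$. A uniformly random permutation of $S_n$ is therefore conditionally i.i.d. with law $Q$. Such a permutation does not change the conditional law of the output of an order-blind rule. ∎

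### C. Proof of Lemma 2

We shorten the blocks as the chaining proceeds, an idea that goes back to [8]. Maximal coupling was applied to uniform entropy bounds in [21], and Step 2 is a form of the variance inequality in [24].

**Step 1: Independent Blocks.** Fix $m\ge1$, and put $n'=m\lfloor n/m\rfloor$ and $v=nm\bar B(m)\ge n$. For $a$ dividing $m$, let $\Sigma_a(f)$ be the sum of $f-Pf$ over the entries of $n'/a$ independent copies of $(W_1,\dots,W_a)$.

Apply (F1) to the successive blocks of length $m$, taking for $U$ all earlier observations and auxiliary variables. The resulting blocks are independent. On average, each differs from the original in at most $\sum_{k=1}^mB(k)\le m\bar B(m)$ places. Thus there is a random variable $\Xi$ such that, for all $\{0,1\}$-valued $g$,
$$|n(P_ng-Pg)-\Sigma_m(g)|\le\Xi,\qquad\mathbb E\Xi\le m+n\bar B(m).\tag{5}$$

**Step 2: Variances.** Let $\sigma_k$ be the law of $(W_1,W_{1+k})$ minus $P\otimes P$. Then $|\sigma_k|$ has mass at most $2B(k)$, and
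$$|\operatorname{Cov}(f(W_1),f(W_{1+k}))|\le\tfrac12\int\big(f(w)^2+f(w')^2\big)\,d|\sigma_k|(w,w').$$
Summing over $1\le k<m$ and adding the diagonal terms gives a measure $\Gamma$, of mass at most $4v$, such that
$$\operatorname{Var}\Sigma_a(f)\le\Gamma(f^2)\tag{6}$$
for all bounded $f$ and all $a$ dividing $m$.

**Step 3: Halving the Blocks.** Let $m=2^I$ and $a_i=m2^{-i}$. Fix $0\le i<I$. In each block $b$ of length $a_i$, use (F1) to replace the second half $V_b$ by a copy $V_b^*$ that is independent of the first half. Do this independently for the different blocks, and let $\zeta_b\le a_i/2$ be the last index of disagreement. Then
$$\Sigma_{a_i}(f)-\Sigma_{a_{i+1}}(f)=\sum_b\mu_b(f),\qquad\mu_b(f)=\sum_{t\le\zeta_b}\big(f(V_{b,t})-f(V^*_{b,t})\big),$$
where the $\mu_b$ are i.i.d. and centered. Define the random measures
$$\hat\Gamma_{i,b}=\zeta_b\sum_{t\le\zeta_b}\big(\delta_{V_{b,t}}+\delta_{V^*_{b,t}}\big),\qquad\hat\Gamma_i=\sum_b\hat\Gamma_{i,b}.$$
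Since $\mathbb E\zeta_b^2\le(a_i/2)\,m\bar B(m)$, the mass $\hat M_i=2\sum_b\zeta_b^2$ of $\hat\Gamma_i$ satisfies $\mathbb E\hat M_i\le v$. The Cauchy–Schwarz inequality gives
$$\sum_b\mu_b(f)^2\le2\hat\Gamma_i(f^2),\qquad\sum_b\hat\Gamma_{i,b}(f)^2\le a_i^2\,\hat\Gamma_i(f^2).\tag{7}$$

**Step 4: Chaining for One Class.** Let $\mathcal G$ have VC dimension at most $d$. By (F2), for $0\le i<I$ there is a map $g\mapsto g^{(i)}\in\mathcal G$, taking at most $e^{Cd(i+1)}$ values, such that
$$(\Gamma+\mathbb E\hat\Gamma_i)(|g-g^{(i)}|)\le5v2^{-i}.$$
Put $g^{(-1)}=0$, and define
$$E_i=\mathbb E\sup_g|\Sigma_{a_i}(g-g^{(i-1)})|,\qquad K_i=\mathbb E\sup_g|\Sigma_{a_i}(g^{(i)}-g^{(i-1)})|,$$
$$D_i=\mathbb E\sup_g\Big|\sum_b\mu_b(g-g^{(i)})\Big|.$$
Step 3 gives $E_i\le K_i+D_i+E_{i+1}$. The last term $E_I$ involves i.i.d. observations, so $E_I\le C\sqrt{dn}\le C\sqrt{dv}$ by (F2) and (F3).

Differences of members of $\mathcal G$ satisfy $f^2=|f|$. Hence (6) and (F4) give
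$$K_i\le C\Big(\sqrt{dv(i+1)2^{-i}}+dm(i+1)2^{-i}\Big).$$

To bound $D_i$, let $\hat r_i=\sup_g\hat\Gamma_i(|g-g^{(i)}|)\le\hat M_i$. By (F2), the class $\mathcal G-\mathcal G$ and the class of its absolute values have $L_2(\hat\Gamma_i)$ covering numbers at most $(2/\epsilon)^{Cd}$ at radius $\epsilon\hat M_i^{1/2}$. Applying (F3) to $\hat\Gamma_i-\mathbb E\hat\Gamma_i$, with the second inequality in (7), yields
$$\mathbb E\hat r_i\le5v2^{-i}+Ca_i\sqrt{dv}\le C2^{-i}\big(v+m\sqrt{dv}\big).$$
Now apply (F3) with the first inequality in (7). Since $\int_0^\delta\sqrt{\log(2/\epsilon)}\,d\epsilon\le C\sqrt\delta$ for $\delta\le1$,
$$D_i\le C\sqrt d\;\mathbb E(\hat M_i\hat r_i)^{1/4}\le C\sqrt d\,(v\,\mathbb E\hat r_i)^{1/4}\le C2^{-i/4}\big(\sqrt{dv}+dm\big).$$

Summing over $i$ gives $E_0\le C(\sqrt{dv}+dm)\le C(dm+n\bar B(m))$. Rounding $m$ up to a power of two at most doubles $dm+n\bar B(m)$. With (5), we conclude that for a universal constant $C_1$,
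$$\mathbb E\sup_{g\in\mathcal G}|P_ng-Pg|\le C_1\psi_B(d/n).\tag{8}$$

**Step 5: Nested Classes.** Write $\psi_j=\psi_B(d_j/n)$ and $\psi_*=\psi_B(1/n)$. Use Steps 1 and 2 with an $m$ that attains $\psi_*$, and put $F_j=n^{-1}\sup_{g\in\mathcal G_j}|\Sigma_m(g)|$. By (5) and (8), $\mathbb E\Xi/n\le\psi_*$ and $\mathbb EF_j\le(C_1+1)\psi_j$.

The block terms in $F_j$ are bounded by $m/n\le\psi_*$. The variance of each sum is at most $4v/n^2=4(m/n)\bar B(m)\le\psi_*^2$. Thus (F4) gives
$$\mathbb P\big(F_j>2(C_1+1)\psi_j+(1+2t)\psi_*\big)\le e^{-t}.$$
For $i\ge0$, group together the indices with $2^i\psi_*\le\psi_j<2^{i+1}\psi_*$. Within a nonempty group, $F_j$ is largest at the last index. With $C_2=4(C_1+1)+3$, the tail bound at that index gives
$$\mathbb E\max_{j\text{ in group }i}(F_j-C_2\psi_j)_+\le2\psi_*e^{-2^i}.$$
These bounds sum to at most $2\psi_*$. Adding $\mathbb E\Xi/n$ and using $\psi_*\le\psi_j$ proves the lemma with $C_0=C_2+3$. ∎

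### D. Proof of Theorem 1

All laws below are supported on $d$ points shattered by $\mathcal H$, so $\mathcal H$ contains a Bayes classifier for each of them. After flipping labels at some of the points, we may assume that $h_0=1$ on them. Put $u=d/n$.

**Step 1: Choice of a Scale.** Take $\xi$ from Definition 1. Put $\theta=\xi/(1-\xi)$ and $G(x)=\mathbb E\min(1+\theta,x)$. The function $G$ is continuous, with $G(1)=1$ and $G(x)\le x$. Hence some $M\in[1,1/u]$ satisfies $G(M)=uM^2$.

Since $\sum_{k<m}\xi^k\le\min(1+\theta,m)$, we have $\bar B(m)\le2G(m)/m$. As $G(x)/x$ is nonincreasing, the choice $m=\lceil M\rceil$ gives
$$\psi_B(u)\le4uM.\tag{9}$$

Suppose first that $uM^2\le2$, so that $\psi_B(u)\le4\sqrt{2u}$. The classical i.i.d. lower bound then suffices. Let $X$ be uniform on the $d$ points, with $\mathbb E(Y\mid X=x)=\pm\sqrt u/4$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $3/16$, hence by at most $1/2$ in total variation. Assouad's lemma [23] gives $R_A(\mathcal H,B_{\rm iid})\ge\sqrt u/16$. The theorem follows, with any i.i.d. sequence whose Bayes classifier is $h_0$.

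Now suppose that $uM^2>2$, and put $\vartheta=\min(\theta,M)$. Since $\mathbb E\vartheta\le G(M)\le1+\mathbb E\vartheta$,
$$uM^2/2\le\mathbb E\vartheta\le uM^2.\tag{10}$$

**Step 2: The Sequence.** Use a burst process with
$$\nu(d\ell)=\tfrac12\,\mathbb E\big[\vartheta^{-2}e^{-\ell/\vartheta};\ \vartheta>0\big]\,d\ell .$$
Its moments satisfy
$$\int\ell\,d\nu\le\tfrac12,\qquad\int\ell^2d\nu=\mathbb E\vartheta,\qquad\int\ell^4d\nu\le12M^2\,\mathbb E\vartheta .$$
Because $\tau_k$ has the gamma law of shape $k$, (4) gives
$$\beta_W(k)\le\mathbb E\big[e^{-\tau_k/\vartheta};\ \vartheta>0\big]=\mathbb E\Big(\frac{\vartheta}{1+\vartheta}\Big)^k\le\mathbb E\xi^k\le B(k).$$

Let $U$ be the uniform law on the $2d$ labeled points, and $U_+$ the uniform law on those labeled $+1$. For a number $\eta\in(0,1/2]$ chosen below, the background is $\eta U_++(1-\eta)U$. Burst $b$ has mark $\eta U_++(1-\eta)\delta_{(x_b,y_b)}$, where $(x_b,y_b)$ has law $U$.

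The marginal $P$ equals the background. Thus $\Delta_P(x)=\eta/d$, and $h_0$ is a Bayes classifier. Let $w_b$ be the amount of time in $[0,T]$ during which burst $b$ determines $Z_t$. Then
$$\Delta_Q(x)=\frac\eta d+\frac{1-\eta}{T}\,H_x,\qquad H_x=\sum_{b:\,x_b=x}y_bw_b .\tag{11}$$

**Step 3: Fluctuations of $Q$.** The event $n/2\le T\le4n$ has probability at least $c$, since its probability is positive for each $n$ and tends to one. Condition on any such value of $T$.

Let $o(s,\ell)$ be the length of $[s,s+\ell)\cap[0,T]$. In (F5), each time in a given burst is covered by no other burst with probability at least $e^{-1/2}$. So $w_b$ has mean at least $e^{-1/2}o(s,\ell)$, and second moment at least $e^{-1}o(s,\ell)^2$. The signs $y_b$ are independent and symmetric, whence
$$\mathbb EH_x^2\ge\frac1{ed}\iint o^2\,ds\,d\nu\ge\frac n{4ed}\int\min(\ell,n/4)^2\,d\nu\ge\frac{c\,\mathbb E\vartheta}u\ge cM^2 .$$
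The second inequality restricts to $s\in[0,n/4]$. The third restricts to $\ell\ge\vartheta$ and uses $\vartheta\le M\le n$. The last is (10).

For the fourth moment, use $w_b\le o$ and $\int o^p\,ds\le T\ell^p$. The formulas for the mean and variance of a Poisson sum give
$$\mathbb EH_x^4\le3\,\mathbb E\Big(\sum_{b:\,x_b=x}w_b^2\Big)^2\le3\Big[\Big(\frac Td\int\ell^2d\nu\Big)^2+\frac Td\int\ell^4d\nu\Big]\le CM^4 .$$
By the Paley–Zygmund inequality and the symmetry of $H_x$, there is a universal $c_1\in(0,1]$ with $\mathbb P(H_x\le-c_1M\mid T)\ge c_1$.

**Step 4: Conclusion.** Take $\eta=c_1uM/16\le1/16$. If $T\le4n$ and $H_x\le-c_1M$, then (11) gives $\Delta_Q(x)\le-\eta/d$. Summing over the $d$ points and using (9),
$$\mathbb E\gamma(P,Q)\ge c\eta\ge c\,\psi_B(u).$$
By Lemma 1, $\mathbb E[L_Q(A)-L_Q^*]\le R_A(\mathcal H,B_{\rm iid})$. Apply (3) to the output of $A$ and take expectations. ∎

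### E. Proof of Theorem 2

Apply Theorem 1 to $\mathcal H_k$, with $h_0\in\mathcal H_1$. Since $h_0\in\mathcal H_j$, we get
$$R_A(\mathcal H_j,B)\ge c_0\psi_B(d_k/n)-\rho_k\quad\text{for every }k.$$
Also $R_A(\mathcal H_j,B)\ge\rho_j$, because $\mathcal M(B)$ contains the i.i.d. sequences. Averaging the two bounds gives (1).

For every $h\in\mathcal H_j$, the definition of $A_p$ implies
$$L(A_p)\le L_n(h)+p_j+\max_k\Big\{\sup_{h'\in\mathcal H_k}|L_n(h')-L(h')|-p_k\Big\}.$$
The loss classes $\{\mathbf I_{[h'(x)\ne y]}:h'\in\mathcal H_k\}$ are nested and have VC dimensions $d_k$. Since $\mathbb EL_n(h)=L(h)$, Lemma 2 gives (2). For $p_k=(C_0/c_0)\rho_k$, the right side of (2) is $2C_0/c_0$ times that of (1). ∎

### F. Proof of Theorem 3

By (F1), the validation block can be replaced by a copy that is independent of the trained classifiers. The expected fraction of changed entries is at most $\bar B(N)$. Moreover $\bar B(N)\le\psi_B(1/N)$, as one sees by considering $m\le N$ and $m>N$ in Definition 2.

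The $J$ trained classifiers form a class of VC dimension at most $\log_2(2J)$. Apply (8) conditionally on them. The largest gap between a validation error and the corresponding true error then has expectation at most $(C_1+1)\psi_B(\log_2(2J)/N)$. Selection loses at most twice this gap, and $N\ge n/3$. This proves the first claim. The second follows from (8), applied to the loss class of $\mathcal H_j$ on the training block. ∎

### G. Proof of Theorem 4

**Step 1: Boosting With Large $\lambda$.** Suppose that a sample point has $a$ positive and $b$ negative labels, and that $\lambda f$ takes the value $z$ there. The point contributes $a\phi(-z)+b\phi(z)$ to the total cost. If $a\ne b$, the infimum over $z$ is strictly less than $a+b$, because $\phi'(0)>0$. If $(a-b)z\le0$, convexity shows that the contribution is at least $a+b$.

Any values in $[-K,K]$ on the distinct sample points are realized by a member of $\lambda\mathcal F$ once $\lambda\ge NK$. So the minimal total cost tends to the sum of the pointwise infima as $\lambda\to\infty$. This convergence is uniform over samples of size $N$, since there are finitely many patterns of counts. Hence, beyond some $\bar\lambda_N$, every minimizer has the sign of each strict majority.

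Let $\lambda\ge\bar\lambda_N$, and train on $N$ i.i.d. observations from a discrete law $Q$. Write $Q(x)$ for the mass of $x$. The sum of the labels at $x$ has mean $N\Delta_Q(x)$ and variance at most $NQ(x)$. By Chebyshev's inequality, the contribution $e_Q(x)$ of $x$ to the expected excess risk satisfies
$$e_Q(x)\le\min\big\{Q(x),\sqrt{Q(x)/N}\big\}.\tag{12}$$
If $Q(x,-1)=0$, an error at $x$ requires that $x$ be unobserved. In that case,
$$e_Q(x)\le Q(x)e^{-NQ(x)}.\tag{13}$$

**Step 2: Boosting With Small $\lambda$.** Let $\lambda\le\lambda_0$ and $\underline W\in\mathcal M(B)$. Suppose that, under $P$, the label is independent of $X$ and $P(Y=-1)\le1/4$. Put
$$g_f(x,y)=\big(\mathbf I_{[y=1]}-2\,\mathbf I_{[y=-1]}\big)(1-f(x)).$$
At $\hat f=\hat f_N^\lambda$, the derivative of the cost in the direction $1-\hat f$ is nonnegative. The values of $\phi'$ on $[-\lambda,\lambda]$ are within a factor 2 of one another, so this implies $P_Ng_{\hat f}\le0$. On the other hand, $Pg_f\ge\frac14P(f(X)\le0)$ for every $f\in\mathcal F$.

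The map $f\mapsto g_f$ is affine. Hence $\sup_f|P_Ng_f-Pg_f|$ is at most 6 times the largest deviation over the sets $\{h(x)=-1,\ y=y_0\}$, where $h$ is a base classifier and $y_0=\pm1$. These sets form a class of VC dimension at most 2. By (8),
$$\mathbb EL(\hat f_N^\lambda)-L^*\le C\psi_B(1/n).\tag{14}$$

**Step 3: The Sequence.** For an integer $m$, put $q=\frac12(1+8m)^{-r}$. Fix $m$, depending only on $r$, so large that $q\le1/4$, that $e^{-k}\le B_r(k)$ for all $k>8m$, and that
$$\sqrt{12/m}+24/m+e^{-m/24}/q\le1/256.\tag{15}$$
Let $\pi$ be a law on the positive integers. Use a burst process with $\nu=(q/m)\delta_m$ and background $\pi\otimes\delta_{1}$. The marks are $\delta_{(x,-1)}$, with $x$ drawn from $\pi$, and we call $x$ the location of the burst.

By (4),
$$\beta_W(k)\le2q\,\mathbb P(\tau_k\le m)\le2q\min(1,m^k/k!).$$
For $k\le8m$ this is at most $B_r(8m)$, and for $k>8m$ it is at most $(e/8)^k\le e^{-k}$. Thus $\underline W\in\mathcal M(B_r)$.

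Under $P$, the label is independent of $X\sim\pi$, and $P(Y=-1)=1-e^{-q}\le q$. So the Bayes classifier is $+1$, we have $\Delta_P(x)\ge\pi(x)/2$, and (14) applies.

In Steps 4 and 5, let $n\ge4m$ be so large that $\mathbb P(n/2\le T\le2n)\ge1/2$. Suppose that $\pi(x)=m/(4n)$ for all $x$ in a set $I$, and put $p=\pi(I)$.

**Step 4: The Conflict.** Fix $x\in I$. The number of bursts located at $x$ that start in $[0,n/4]$ is Poisson with mean $q/16$. By (F5), the probability that there is exactly one, and that it meets no other burst, is at least
$$(q/16)\,e^{-q/16-2q}\ge q/32.$$
This event is independent of $T$. If it occurs and $n/2\le T\le2n$, then $Q(x,-1)\ge m/T\ge2\pi(x)$, whereas $Q(x,1)\le\pi(x)$. The point $x$ then contributes at least $\pi(x)/2$ to $\gamma(P,Q)$. Therefore
$$\mathbb E\gamma(P,Q)\ge pq/128.\tag{16}$$

**Step 5: The Benchmark Under $Q$.** We bound $\mathbb E\sum_xe_Q(x)$ in three parts.

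First let $I'=\{x\in I:Q(x,-1)>0\}$. Counting the bursts that meet $[0,T]$ gives
$$\mathbb E|I'|\le(pq/m)(n+1+m)\le2pqn/m.$$
Also $Q(I')\le|I'|m/(4n)+Q(I\times\{-1\})$, so $\mathbb EQ(I')\le2pq$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{x\in I'}e_Q(x)\le\sqrt{\mathbb E|I'|\;\mathbb EQ(I')/N}\le pq\sqrt{12/m}.$$

Next let $w=Q(Y=-1)$, so that $\mathbb P(w>1/2)\le2q$. On $I\setminus I'$ we have $Q(x)=(1-w)\pi(x)$. By (13),
$$\mathbb E\sum_{x\in I\setminus I'}e_Q(x)\le p\,\mathbb E\big[(1-w)e^{-(1-w)m/12}\big]\le p\big(e^{-m/24}+24q/m\big).$$

Finally, (12), Jensen's inequality and $\mathbb EQ=P$ show that the points outside $I$ contribute at most
$$\delta_n=\sum_{x\notin I}\min\big\{\pi(x),\sqrt{3\pi(x)/n}\big\}.$$
By (15), the three parts total at most $pq/256+\delta_n$.

**Step 6: Conclusion.** Let $A$ be order-blind, and let $\rho$ be the supremum of its regret over i.i.d. sequences. Lemma 1 and Step 5 give
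$$\mathbb E[L_Q(A)-L_Q^*]\le\rho+pq/256+\delta_n.$$
By (14),
$$\mathbb EL_P(A)-L_P^*\le\operatorname{Reg}_n(A,\underline W)+C\psi_{B_r}(1/n).$$
Adding these bounds and using (3) and (16), we obtain
$$\rho+\operatorname{Reg}_n(A,\underline W)\ge pq/256-\delta_n-C\psi_{B_r}(1/n).\tag{17}$$

For (a), let $I$ have $\lfloor4n/m\rfloor$ points, and put the remaining mass of $\pi$ on one further point. Then $p\to1$ and $\delta_n\to0$. Since i.i.d. sequences belong to $\mathcal M(B_r)$, (17) proves (a) with $c_r=q/1024$.

For (b), choose a rational $\alpha\in(0,1)$ with $\alpha/(1-\alpha)\le q/1024$, and put $p_j=(1-\alpha)\alpha^{j-1}$ for $j\ge1$. We choose sample sizes $n_1<n_2<\cdots$ and disjoint sets $I_1,I_2,\dots$ inductively. The set $I_j$ has $4n_jp_j/m$ points, each of mass $m/(4n_j)$. Take $n_j$ so that this cardinality is an integer and the conditions on $n$ in Step 3 hold, and so large that
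$$\sum_{x\in I_1\cup\dots\cup I_{j-1}}\sqrt{3\pi(x)/n_j}+C\psi_{B_r}(1/n_j)+\epsilon_{n_j}\le p_jq/1024 .$$
This defines one law $\pi$, and hence one sequence $\underline W$. The sets after $I_j$ have total mass at most $p_jq/1024$. With $n=n_j$ and $I=I_j$, the right side of (17) is therefore at least $\epsilon_{n_j}$. ∎
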